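\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}
\tcbset{colback=white,boxrule=1pt}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\LD}{\mathtt{L}}
\newcommand{\w}{\mathtt{w}}
\newcommand{\Mis}{\mathtt{M}^{\star}}
\newcommand{\WAT}{\mathsf{WeightedAT}}
\newcommand{\Lrn}{\mathsf{Lrn}}
\newcommand{\Bin}{\mathrm{Bin}}
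\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}
\title{Sharp Mistake Bounds for Deterministic Apple Tasting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An apple tasting learner sees the true label only in rounds where it predicts $1$. Chase and Mehalel proved that a class of Littlestone dimension $d$ can be learned deterministically in this model with $O(\sqrt{dT\log T})$ mistakes in $T$ rounds. They also showed, non-constructively, that this order is attained for large $T$. We determine the worst-case mistake bound together with its leading constant. It is
\[
(1+o(1))\sqrt{2(d-1)\,T\ln(T/d)}
\]
as $T/d\to\infty$, uniformly in $d\ge2$, and it is $2\sqrt T+O(1)$ for $d=1$. An explicit class of affine hyperplanes attains these values. We also find the exact asymptotics when the best hypothesis makes $k$ mistakes, uniformly as $T/(d+k)\to\infty$.

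For a fixed class, the Littlestone dimension can be replaced by the effective width $w$, which may be far smaller. The mistake bound is $\Theta(\sqrt T)$ if $w=2$, and at most $\sqrt{2(w-2)T\ln T}+o(\sqrt T)$ if $w\ge3$, which is best possible for every $w$. Every sufficiently regular rate between $\sqrt T$ and $\sqrt{T\log T}$ occurs, already in Littlestone dimension $2$.

Finally, we determine the optimal deterministic mistake bound for $n$ experts, up to a universal constant, for all $n,T,k$. These results answer three questions of Chase and Mehalel.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
Apple tasting, introduced by Helmbold, Littlestone and Long \cite{HLL}, is online binary classification with one-sided feedback. In each of $T$ rounds, a learner is shown an instance $x_t$ and predicts its label $y_t\in\{0,1\}$. If it predicts $1$, we say that it \emph{tastes}, and it is told $y_t$. If it predicts $0$, we say that it \emph{passes}, and it is told nothing. Every wrong prediction counts as a mistake, whether or not the learner finds out about it.

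The general learners of \cite{HLL} and of Raman, Subedi, Raman and Tewari \cite{RSRT} explore by tasting at random. Chase and Mehalel \cite{CM} showed that randomness is not needed. Their main theorem gives a deterministic learner that makes
\begin{equation}\label{eq:CM}
O\Bigl(\sqrt{T\,(k+\LD(\cH)\log T)}\Bigr)
\end{equation}
mistakes, where $\LD(\cH)$ is the Littlestone dimension of the class $\cH$, and some hypothesis in $\cH$ errs at most $k$ times. By a probabilistic argument, they also obtain classes of dimension $O(d)$ that require $\Omega(\sqrt{T(k+d\log T)})$ mistakes once $T\ge T_0(d)$. To our knowledge, these are the best bounds known.

These bounds leave open the leading constant, the behaviour when $d$ grows with $T$, and whether the Littlestone dimension is the parameter that should multiply $\log T$. They also provide no concrete class for which the logarithm is needed. We therefore ask:

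\begin{tcolorbox}
\begin{center}
Exactly how many mistakes does deterministic apple tasting require?
\end{center}
\end{tcolorbox}

We give an asymptotically exact answer for the worst class of each Littlestone dimension, for the worst class of each effective width $w\ge3$, and for prediction with expert advice.

\subsection{Main results}
Let $\Mis(\cH,T,k)$ be the optimal worst-case number of mistakes of a deterministic learner, over sequences of length $T$ on which some $h\in\cH$ errs at most $k$ times. The learner knows $T$ and $k$; Section~\ref{sec:prior} discusses this assumption. Let $\Mis_d(T,k)$ be the maximum of $\Mis(\cH,T,k)$ over all classes with $\LD(\cH)\le d$. We omit $k$ when it is $0$. Implied constants are universal unless stated otherwise.

\subsubsection{Realizable learning}
Let $\F$ be the algebraic closure of the two-element field. The class $\cA_d$ consists of the non-vertical affine hyperplanes in $\F^{d-1}\times\F$:
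\[
\cA_d=\{h_{a,b}: a\in\F^{d-1},\ b\in\F\},\qquad h_{a,b}(z,y)=\ind[y=\langle a,z\rangle+b].
\]
Thus $\cA_1$ is a class of singletons and $\cA_2$ is a class of lines. The Littlestone dimension of $\cA_d$ is exactly $d$ (Lemma~\ref{lem:dimension}).

\begin{theorem}[Sharp bounds, realizable case]\label{thm:realizable}
For all $d\ge2$ and $T\ge16d$, both $\Mis_d(T)$ and $\Mis(\cA_d,T)$ are
\[
\left(1+O\left(\frac{\ln\ln(T/d)}{\ln(T/d)}\right)\right)\sqrt{2(d-1)\,T\ln(T/d)}.
\]
For $d=1$ and all $T$, both are within $3$ of $2\sqrt T$.
\end{theorem}

In particular, lines in the plane over $\F$ already require the logarithm. Finding an explicit class that requires it was an open problem of \cite{CM}.

\subsubsection{Agnostic learning}
For $k\ge0$ and $\ell>0$, define
\[
\Lambda(k,\ell)=\inf_{0<\beta<1}\frac{\ell+k\ln(1/\beta)}{1-\beta}.
\]
This is the optimally tuned loss bound of randomized weighted majority \cite{LW} for $e^\ell$ experts, the best of which errs $k$ times. It satisfies $k+\ell\le\Lambda(k,\ell)\le(\sqrt k+\sqrt\ell)^2$. Since $\Lambda(0,\ell)=\ell$, Theorem~\ref{thm:realizable} is the case $k=0$ of the next theorem.

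\begin{theorem}[Sharp bounds, agnostic case]\label{thm:agnostic}
Let $d\ge1$, $k\ge0$ and $\tau=T/(d+k)\ge1$. Each of $\Mis_d(T,k)$ and $\Mis(\cA_d,T,k)$ satisfies the following.
\begin{enumerate}
\item If $d\ge2$ and $\tau\ge16$, it is
\[
\left(2+O\left(\frac{\ln\ln\tau}{\ln\tau}\right)\right)\sqrt{T\cdot\Lambda\Bigl(k,\frac{d-1}{2}\ln\tau\Bigr)}.
\]
\item If $d=1$, it is within $3(k+1)$ of $2\sqrt{T(k+1)}$.
\item In all cases, it is $\Theta\bigl(\sqrt{T(k+d+(d-1)\ln(T/d))}\bigr)$.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:main-proofs}.

\subsubsection{Universal mistake bounds}
The \emph{effective width} $\w(\cH)$ of \cite{RSRT} is the least $w$ for which a certain tree depth $D_w(\cH)$ is finite; see Section~\ref{sec:prelim}. It is at most $\LD(\cH)+1$, and it can equal $2$ for classes of arbitrarily large dimension. As in \cite{CM}, a class is \emph{hard} if $1<\w(\cH)<\infty$. These are the only classes for which \cite{CM} leaves a gap that grows with $T$. We show that the coefficient of the logarithm is bounded in terms of the width alone.

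\begin{theorem}[Bounds for every hard class]\label{thm:width}
Let $\cH$ be hard, and put $w=\w(\cH)$ and $D=D_w(\cH)$.
\begin{enumerate}
\item For all $T\ge2$ and $k\ge0$,
\[
2\sqrt{T(k+1)}-3(k+1)\le\Mis(\cH,T,k)\le O\Bigl(\sqrt{T\,(k+D+(w-2)\ln T)}\Bigr).
\]
\item If $w\ge3$, then as $T\to\infty$,
\[
\Mis(\cH,T)\le\sqrt{2(w-2)\,T\ln T}+o(\sqrt T).
\]
Equality holds for $\cA_{w-1}$, whose effective width is $w$.
\item If $T\to\infty$, $k/\ln T\to\infty$ and $k/T\to0$, then $\Mis(\cH,T,k)=(2+o(1))\sqrt{kT}$.
\end{enumerate}
\end{theorem}

So a class of width $2$ never pays a logarithm, whatever its Littlestone dimension. The term $D$ in the first item is necessary (Proposition~\ref{prop:cubes}). Theorem~\ref{thm:width} is proved in Section~\ref{sec:main-proofs}.

Chase and Mehalel asked whether the rates between $\sqrt T$ and $\sqrt{T\log T}$ can occur, and specifically whether $\sqrt{T\log\log T}$ can. In Section~\ref{sec:landscape} we show that they do, under a mild regularity condition.

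\begin{theorem}[Intermediate rates]\label{thm:landscape}
Let $g\colon\{2,3,\dots\}\to[1,\infty)$ be nondecreasing, with $g(T)=O(\ln T)$ and $g(T^2)=O(g(T))$. There is a class $\cH$ with $\LD(\cH)\le2$ and
\[
\Mis(\cH,T)=\Theta\bigl(\sqrt{T\,g(T)}\bigr).
\]
Here the implied constants may depend on $g$.
\end{theorem}

\subsubsection{Prediction with expert advice}
Let $\Mis(n,T,k)$ be the optimal deterministic mistake bound with $n$ experts, one of which errs at most $k$ times. It is shown in \cite{CM} to be $\Theta(\sqrt{T(k+\log n)})$ for $k\le T\le n<2^{T/2}$. The range $n=T^{1/2+o(1)}$ is left open there, even for $k=0$. In Section~\ref{sec:experts} we settle all ranges.

\begin{theorem}[Optimal bound for any number of experts]\label{thm:experts}
Let $n\ge2$, $T\ge1$, $k\ge0$ and $\ell=\ln(1+n/\sqrt T)$. Then
\[
\Mis(n,T,k)=\Theta\Bigl(\min\Bigl\{T,\ n(k+1),\ \sqrt{T(k+1+\ell)}\Bigr\}\Bigr).
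\]
If $\ell\to\infty$ and $(k+\ell)/T\to0$, then $\Mis(n,T,k)=(2+o(1))\sqrt{T\Lambda(k,\ell)}$.
\end{theorem}

\subsection{Additional related work}
Randomized learners achieve $D_w(\cH)+2\sqrt{(w-1)T}$ expected mistakes in the realizable case \cite{HLL,RSRT}. Devale, Phillips and Ramaswami \cite{DPR} recently studied self-directed apple tasting, in which the learner chooses the order of the instances and the VC dimension governs learnability.

Several of our ingredients come from earlier work. The rule of tasting when an exponential weight crosses a threshold is due to \cite{CM}, as is the idea of joining classes built for different horizons. Experts that guess the mistakes of a full-information learner are due to Ben-David, P\'al and Shalev-Shwartz \cite{BPS}. Alon et al.\ \cite{ABDMNY} updated such a learner on a random subsample to obtain fractional covers, and our reduction is a one-sided, noise-tolerant version of their construction. Our learner for dimension one extends the learner for singletons in \cite{HLL}.

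On the lower bound side, our potential is a convex variant of the binomial weights of \cite{CFHW}, combined with the standard second moment bound for universal hashing \cite{CW}. Finite geometries have been used as extremal Littlestone classes for $\epsilon$-nets \cite{ABDMNY}, and hyperplanes in characteristic two for covering numbers \cite{ST}. Random set systems, which we use for Theorem~\ref{thm:landscape}, are the classical source of lower bounds for $\epsilon$-nets \cite{KPW}.

\section{Technical overview}
This section is informal and takes $k=0$. We first discuss the two upper bounds, and then the lower bound that matches both.

\subsection{Technical overview: upper bound for experts}
The learner tastes when the experts predicting $1$ have total weight at least $1$. A pass multiplies their weights by $1+\eta$, and a false positive removes them. If the initial total weight is $W$, there are at most $W+\eta T$ false positives. We can therefore afford $W\approx\sqrt T$. The correct expert then starts at weight about $\sqrt T/n$, and reaches weight $1$ after about $\eta^{-1}\ln(n/\sqrt T)$ false negatives. Optimizing $\eta$ gives $2\sqrt{T\ln(n/\sqrt T)}$.

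\subsection{Technical overview: upper bound for hypothesis classes}
An exact cover of a class of dimension $d$ uses about $T^d$ experts. We can tolerate experts that miss about $\sqrt T$ positive examples, and at that accuracy a fractional cover of size about $T^{d/2}$ suffices. Dividing by $\sqrt T$ as above leaves $T^{(d-1)/2}$, which gives the constant in Theorem~\ref{thm:realizable}.

Moreover, only the false negatives of the full-information learner need to be guessed. Its false positives matter only in rounds where we taste, and there the label is visible. We let the experts learn from these labels, and this replaces the dimension by the width.

\subsection{Technical overview: lower bounds}
Consider the $q^d$ hyperplanes of $\cA_d$ with coefficients in $\F_q$. Each vertical line splits them into $q$ cells, one for each of its points. As long as many more than $q$ hyperplanes are consistent, some vertical line splits them almost evenly. The adversary cycles through the points of this line, answers $0$ to every taste, and moves to a new line after a few tastes. Each taste removes about a $1/q$ fraction of the hyperplanes, so some hyperplane survives $K\approx q(d-1)\ln q$ tastes. Meanwhile, it collects one potential false negative every $q$ rounds.

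One such block gives only half of the desired bound. We take $q$ somewhat smaller than $\sqrt T$ and use many disjoint blocks. The adversary holds in reserve the surviving block that has been played longest, and keeps playing in another. It can then charge the learner both for the tastes spent on all the blocks and for the false negatives of the reserve. The sum is at least about $2\sqrt{TK/q}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Learning definitions}
A class is a nonempty set $\cH\subseteq\{0,1\}^{\cX}$. A sequence $(x_t,y_t)_{t=1}^T$ is \emph{$k$-realizable} if some $h\in\cH$ has $h(x_t)\ne y_t$ for at most $k$ values of $t$. It is \emph{realizable} if this holds with $k=0$. A \emph{false positive} is a prediction of $1$ on a label $0$, and a \emph{false negative} is a prediction of $0$ on a label $1$.

A deterministic learner behaves identically on any two sequences that give it the same instances and feedback. An adversary may therefore choose instances adaptively, and fix the labels of the passed rounds at the end. It may also stop early, and fill the remaining rounds with examples labelled by its chosen hypothesis.

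\subsection{Trees, the Littlestone dimension and the effective width}
We consider binary trees whose internal vertices are labelled by instances, with left edges labelled $0$ and right edges labelled $1$. A tree is \emph{shattered} by $\cH$ if the sequence of examples along each branch is realizable. The Littlestone dimension $\LD(\cH)$ is the supremum of the depths of shattered perfect trees. By following such a tree, or by contradicting the first $k$ predictions, the adversary ensures that
\begin{equation}\label{eq:trivial}
\Mis(\cH,T,k)\ge\min\{T,\max\{\LD(\cH),k\}\}.
\end{equation}

A tree of \emph{width} $w\geq 1$ and depth $m$ is a perfect tree of depth $m$ in which every branch is cut off just after its $w$-th right edge. As in \cite{RSRT}, we allow $m<w$. Let $D_w(\cH)$ be the supremum of the depths of shattered trees of width $w$. Then $\w(\cH)$ is the least $w$ with $D_w(\cH)<\infty$, or $\infty$ if there is none.

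A \emph{$(d,D)$-learner} for $\cH$ is a deterministic \emph{full-information} learner that makes at most $d$ false negatives and at most $D$ false positives on every realizable sequence. We use the following known results.

\begin{theorem}[\cite{Lit,RSRT}]\label{thm:known}
Let $\cH$ be a class.
\begin{enumerate}
\item The optimal deterministic full-information mistake bound on realizable sequences is $\LD(\cH)$. In particular, if $\LD(\cH)\le d$ then $\cH$ has a $(d,d)$-learner \cite{Lit}.
\item If $D_w(\cH)<\infty$, then $\cH$ has a $(w-1,D_w(\cH))$-learner \cite[Section 3.1]{RSRT}.
\item $\w(\cH)\le\LD(\cH)+1$, and $\w(\cH)$ is finite if and only if $\LD(\cH)$ is \cite[Section 2.3]{RSRT}.
\end{enumerate}
\end{theorem}

\subsection{The function \texorpdfstring{$\Lambda$}{Lambda}}

\begin{lemma}\label{lem:Lambda}
Let $k,D\ge0$ be integers, let $\ell>0$, and put $\lambda=\Lambda(k,\ell)$.
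\begin{enumerate}
\item $k+\ell\le\lambda\le(\sqrt k+\sqrt\ell)^2\le2(k+\ell)$.
\item $\lambda-k-k\ln(\lambda/k)=\ell$, where the logarithmic term is $0$ if $k=0$.
\item $\lambda\le\Lambda(k,c\ell)\le c\lambda$ for every $c\ge1$.
\item For $0<\delta\le1/2$,
\[
\Lambda\Bigl(k+D,\ \ell+\ln\tbinom{k+D}{D}\Bigr)\le(1-\delta)^{-2}\,\Lambda\bigl(k,\ \ell+2D\ln(1/\delta)\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first item follows from $1-\beta\le\ln(1/\beta)\le(1-\beta)/\beta$ and $\inf_\beta\bigl(\frac{\ell}{1-\beta}+\frac k\beta\bigr)=(\sqrt k+\sqrt\ell)^2$. It gives the second item for $k=0$. For $k\ge1$, let $\mu>k$ solve $\mu-k-k\ln(\mu/k)=\ell$. The convex function $\beta\mapsto\ell+k\ln(1/\beta)-\mu(1-\beta)$ has minimum $0$, attained at $\beta=k/\mu$. Hence $\lambda=\mu$. The third item is immediate from the definition.

For the fourth item, fix $\beta\in(0,1)$. Put $\beta_0=\min\{\beta,1-\delta\}$, $\beta_1=\delta(1-\beta_0)\ge\delta^2$ and $\beta'=\beta_0+\beta_1$. Then $1-\beta'=(1-\delta)(1-\beta_0)$, and the binomial theorem gives $\binom{k+D}{D}\beta_0^k\beta_1^D\le(\beta')^{k+D}$. Using $\beta'$ in the definition of $\Lambda$, the left-hand side is at most
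\[
\frac{\ell+D\ln(1/\beta_1)+k\ln(1/\beta_0)}{(1-\delta)(1-\beta_0)}
\le\frac1{1-\delta}\left(\frac{\ell+2D\ln(1/\delta)}{1-\beta}+k\,\frac{\ln(1/\beta_0)}{1-\beta_0}\right).
\]
If $\beta_0\ne\beta$, then $\frac{\ln(1/\beta_0)}{1-\beta_0}\le\frac1{\beta_0}=\frac1{1-\delta}\le\frac1{1-\delta}\cdot\frac{\ln(1/\beta)}{1-\beta}$. Taking the infimum over $\beta$ finishes the proof.
\end{proof}

\section{Prediction with expert advice}\label{sec:experts}
Prediction with $n$ experts is the problem of learning the class $\cU_n$ of coordinate functions on $\{0,1\}^n$. Theorem~\ref{thm:experts} is the combination of Theorems~\ref{thm:experts-upper} and~\ref{thm:experts-lower} below. We state the main lemmas in greater generality, since Section~\ref{sec:classes} uses them too.

\subsection{Prediction with expert advice: upper bounds}

\begin{theorem}\label{thm:experts-upper}
Let $n\geq 2$ and $\ell=\ln(1+n/\sqrt T)$. Then
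\[
\Mis(n,T,k)=O\Bigl(\min\bigl\{T,\ n(k+1),\ \sqrt{T(k+1+\ell)}\bigr\}\Bigr).
\]
If $\ell\to\infty$ and $(k+\ell)/T\to0$, then $\Mis(n,T,k)\le(2+o(1))\sqrt{T\Lambda(k,\ell)}$.
\end{theorem}

We use the learner $\WAT$ of Figure~\ref{fig:WAT}. The prediction of an expert may depend on everything the learner has seen so far.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}$\WAT$\end{center}
\textbf{Input:} A finite set $\cE$ of experts, a probability distribution $\pi$ on $\cE$, and parameters $\eta>0$, $\beta\in[0,1)$, $W>0$.\\
\textbf{Initialize:} Give each $j\in\cE$ the weight $W\pi(j)$.\\[4pt]
\textbf{for $t=1,\dots,T$:}
\begin{enumerate}
\item Let $P_t$ be the set of experts predicting $1$.
\item If the total weight of $P_t$ is less than $1$: pass, and multiply the weights in $P_t$ by $1+\eta$.
\item Otherwise: taste. If $y_t=0$, \emph{penalize} the experts in $P_t$ by multiplying their weights by $\beta$.
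\end{enumerate}
\end{tcolorbox}
\caption{The threshold rule of \cite{CM}, with a prior and a tunable penalty.}
\label{fig:WAT}
\end{figure}

We compare the learner with a distribution over experts, which may be chosen after the run.

\begin{definition}
A run of $\WAT$ is \emph{$(N,\kappa,E)$-covered} if there is a distribution $Q$ on $\cE$ such that:
\begin{enumerate}
\item $Q(j)\le N\pi(j)$ for all $j\in\cE$.
\item Every expert in the support of $Q$ is penalized at most $\kappa$ times.
\item For $j\sim Q$, the expected number of false negatives of the learner in which $j$ also predicts $0$ is at most $E$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:master}
Let $N,M,\ell,\delta>0$ and $E\ge0$, let $\kappa\ge0$ be an integer, and put $\lambda=\Lambda(\kappa,\ell)$. Suppose that
\begin{equation}\label{eq:master}
e^\ell\ge1+\frac{NM}{\delta T}\qquad\text{and}\qquad M\ge\sqrt{T\lambda}+\lambda+E+1.
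\end{equation}
Set $\beta=\kappa/\lambda$, $\eta=(1-\beta)\sqrt{\lambda/T}$ and $W=\delta\eta T$. Then in every $(N,\kappa,E)$-covered run, $\WAT$ makes at most $(2+\delta)\sqrt{T\lambda}+\lambda+E$ mistakes.
\end{lemma}

\begin{proof}
A pass increases the total weight by at most $\eta$, and a false positive decreases it by at least $1-\beta$. Other rounds leave it unchanged. So there are at most $(W+\eta T)/(1-\beta)=(1+\delta)\sqrt{T\lambda}$ false positives.

Let $F$ be any set of at most $M$ false negative rounds. Let $c(j)$ be the number of rounds of $F$ in which expert $j$ predicts $1$. If $Q(j)>0$, then at the start of the $i$-th such round, $j$ has weight at least $W\pi(j)\beta^\kappa(1+\eta)^{i-1}$, where $0^0=1$. The learner passed in every round of $F$. Summing over these rounds and applying Jensen's inequality,
\[
M\ge|F|\ge\sum_{j}\frac{WQ(j)\beta^\kappa}{N}\cdot\frac{(1+\eta)^{c(j)}-1}{\eta}
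\ge\frac{\delta T\beta^\kappa}{N}\Bigl((1+\eta)^{\E_Qc}-1\Bigr).
\]
By \eqref{eq:master} and Lemma~\ref{lem:Lambda}(2), it follows that $(1+\eta)^{\E_Qc}\le\beta^{-\kappa}e^\ell=e^{(1-\beta)\lambda}$. Since $1/\ln(1+\eta)\le1+1/\eta$, we get
\[
|F|\le\E_Qc+E\le(1+1/\eta)(1-\beta)\lambda+E\le\sqrt{T\lambda}+\lambda+E=:R.
\]
If there were more than $R$ false negatives, we could choose $F$ of size $\lfloor R\rfloor+1\le M$, a contradiction. Adding the bounds on the two kinds of mistakes proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:experts-upper}]
The bound $T$ is trivial. For the second bound, taste whenever some expert with at most $k$ observed false positives predicts $1$. This makes at most $n(k+1)$ false positives and at most $k$ false negatives.

For the third bound, put $s=k+1+\ell$. We may assume $s\le T$. With the uniform prior, every run is $(n,k,k)$-covered by the point mass on the best expert. Take $\delta=1/s$, $M=9\sqrt{Ts}$ and $\ell'=\ell+\ln(9s^{3/2})$. Then $1+nM/(\delta T)\le e^{\ell'}$. Using $\ln s\le s-1$ we get $k+\ell'\le5s/2$, so $\lambda:=\Lambda(k,\ell')\le5s$. Hence $\sqrt{T\lambda}+\lambda+k+1\le\sqrt{5Ts}+6s\le M$. Lemma~\ref{lem:master} gives
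\[
\Mis(n,T,k)\le(2+1/s)\sqrt{T\lambda}+6s=O(\sqrt{Ts}).
\]

Now let $\ell\to\infty$ and $s/T\to0$. It suffices to show that $\lambda=(1+o(1))\Lambda(k,\ell)$. If $k\le\ell^2$, then $\ell'=(1+o(1))\ell$, and Lemma~\ref{lem:Lambda}(3) applies. If $k>\ell^2$, then $\ell'=o(k)$, and both quantities are $(1+o(1))k$ by Lemma~\ref{lem:Lambda}(1).
\end{proof}

\subsection{Prediction with expert advice: lower bounds}

\begin{theorem}\label{thm:experts-lower}
Let $n\geq 2$ and $\ell=\ln(1+n/\sqrt T)$. Then
\[
\Mis(n,T,k)=\Omega\Bigl(\min\bigl\{T,\ n(k+1),\ \sqrt{T(k+1+\ell)}\bigr\}\Bigr).
\]
If $\ell\to\infty$ and $(k+\ell)/T\to0$, then $\Mis(n,T,k)\ge(2-o(1))\sqrt{T\Lambda(k,\ell)}$.
\end{theorem}

Fix a class $\cH$ and the parameter $k$. Throughout this subsection, the adversary answers $0$ to every taste. We first isolate what it needs from each part of the class.

\begin{definition}
Let $K,q\ge1$ be integers and let $c\ge0$. A \emph{$(K,q,c)$-trap} consists of a set $V\subseteq\cH$, a set $X\subseteq\cX$, and a strategy that presents instances from $X$ as a function of the past predictions. We require the following for every $t\ge0$ and every sequence of predictions. If fewer than $K$ of the first $t$ rounds are tasted, then some $h\in V$ equals $1$ in at most $k$ of the tasted rounds and in at least $t/q-c$ of the passed rounds.

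Several traps are \emph{separated} if the hypotheses of each vanish on the instances of all the others.
\end{definition}

\begin{lemma}\label{lem:reserve}
If $\cH$ contains $J\ge2$ separated $(K,q,c)$-traps, then
\[
\Mis(\cH,T,k)\ge\min\Bigl\{(J-1)K,\ 2\sqrt{TK/q}-2K-c-1\Bigr\}.
\]
\end{lemma}

\begin{proof}
The adversary keeps two traps active. The \emph{age} of a trap is the number of rounds played in it. In each round, the adversary plays the next move of an active trap of minimum age. When a trap receives its $K$-th taste, it is retired and replaced by an unused one. The play stops after $T$ rounds, or when no replacement is available.

At the end, take an active trap of maximum age $A$, and the hypothesis $h$ that it guarantees. Label all passed rounds by $h$. By separation, $h$ errs at most $k$ times on the resulting sequence. If $j$ traps were retired, the learner has made at least $jK$ false positives and at least $A/q-c$ false negatives.

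If the adversary ran out of traps, then $j=J-1$ and we are done. Otherwise, note that the maximum age of an active trap never decreases, since the trap that is not played has that age and stays active. So every retired trap has age at most $A+1$, and $T\le(j+2)(A+1)$. By the AM--GM inequality,
\[
jK+\frac Aq-c\ge(j+2)K+\frac{A+1}{q}-2K-c-1\ge2\sqrt{TK/q}-2K-c-1.\qedhere
\]
\end{proof}

A hypothesis $h$ and an instance $x$ with $h(x)=1$, presented repeatedly, form a $(k+1,1,k)$-trap. Say that $\cH$ \emph{contains $J$ singletons} if there are $h_1,\dots,h_J\in\cH$ and instances $x_1,\dots,x_J$ with $h_i(x_j)=\ind[i=j]$. For such a class and $J\geq 2$, Lemma~\ref{lem:reserve} gives
\begin{equation}\label{eq:singletons}
\Mis(\cH,T,k)\ge\min\Bigl\{(J-1)(k+1),\ 2\sqrt{T(k+1)}-3(k+1)\Bigr\}.
\end{equation}
To obtain the logarithm, we build traps from universal hash families.

\begin{definition}
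An \emph{$(n,q)$-block} consists of a set $V$ of $n$ hypotheses, a finite nonempty family $\cF$ of maps $V\to[q]$, and instances $x_{f,j}$ for $f\in\cF$ and $j\in[q]$, such that:
\begin{enumerate}
\item $h(x_{f,j})=\ind[f(h)=j]$ for all $h\in V$.
\item For distinct $h,h'\in V$ and uniformly random $f\in\cF$, we have $\Pr[f(h)=f(h')]\le1/q$.
\end{enumerate}
Separation of blocks is defined as for traps.
\end{definition}

\begin{lemma}\label{lem:blocks}
Let $\ell\ge1$, $\lambda=\Lambda(k,\ell)$ and $0<p\le1/4$. Suppose that $q$ and $pq$ are positive integers, and that
\[
q\le p\sqrt{T/\lambda}\qquad\text{and}\qquad n\ge3qe^\ell\lambda^4/p^2.
\]
If $\cH$ contains $J\ge2$ separated $(n,q)$-blocks, then
\[
\Mis(\cH,T,k)\ge\min\bigl\{(J-1)q\lambda/2,\ (2-8p)\sqrt{T\lambda}\bigr\}.
\]
\end{lemma}

The main step is to show that a large block is a trap.

\begin{lemma}\label{lem:trap}
Let $m,r$ be positive integers with $p:=m/q\le1/2$. If
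\[
n\Pr[\Bin(r,p)\le k]>(k+1)qr^2,
\]
then every $(n,q)$-block admits a strategy that makes it an $(rm,q,r+k)$-trap.
\end{lemma}

\begin{proof}
For $\psi\colon V\to[0,\infty)$ and $f\in\cF$, write $\Psi=\sum_h\psi(h)$ and $\Psi_j=\sum_{f(h)=j}\psi(h)$. The collision bound gives $\E_f\sum_j\Psi_j^2\le\sum_h\psi(h)^2+\Psi^2/q$. So for every $\psi$ there is an $f\in\cF$ with
\begin{equation}\label{eq:balanced}
\sum_{j=1}^q(\Psi_j-\Psi/q)^2\le\sum_{h\in V}\psi(h)^2.
\end{equation}

\emph{The potential.} For $0\le i\le r$ and $z\ge0$, let
\[
g_i(z)=\E\max\Bigl\{0,\ 1-\frac{z+\Bin(r-i,p)}{k+1}\Bigr\}.
\]
Each $g_i$ is convex, nonincreasing and $\frac1{k+1}$-Lipschitz, and it vanishes for $z\ge k+1$. Also,
\begin{equation}\label{eq:recursion}
g_{i-1}(z)=(1-p)g_i(z)+p\,g_i(z+1).
\end{equation}
The strategy has $r$ epochs. Let $z_i(h)$ be the number of tasted rounds in the first $i$ epochs in which $h$ equals $1$. Put $\Phi_i=\sum_{h\in V}g_i(z_i(h))$. By assumption, $\Phi_0\ge n\Pr[\Bin(r,p)\le k]/(k+1)>qr^2$.

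\emph{The strategy.} At the start of epoch $i$, set
\[
\psi(h)=g_i(z_{i-1}(h))-g_i(z_{i-1}(h)+1),
\]
and choose $f$ satisfying \eqref{eq:balanced}. Present $x_{f,1},\dots,x_{f,q}$ cyclically, until the learner has tasted $m$ times in this epoch.

\emph{The effect of one epoch.} By \eqref{eq:recursion}, $\psi(h)\le g_i(z_{i-1}(h))\le2g_{i-1}(z_{i-1}(h))$. Also $\psi(h)\le1/(k+1)$. Therefore
\[
\sum_h\psi(h)^2\le\frac{2\Phi_{i-1}}{k+1}.
\]
Let $c_j$ be the minimum of $k+1$ and the number of tastes at position $j$ of the cycle during the epoch. Then $\sum_jc_j\le m$ and $\sum_jc_j^2\le(k+1)m$. Write $z=z_{i-1}(h)$. Since $g_i$ vanishes from $k+1$ on and is convex,
\[
g_i(z_i(h))=g_i(z+c_{f(h)})\ge g_i(z)-c_{f(h)}\psi(h)=g_{i-1}(z)+(p-c_{f(h)})\psi(h).
\]
Sum over $h$, use $p\ge\sum_jc_j/q$, and apply the Cauchy--Schwarz inequality with \eqref{eq:balanced}:
\[
\Phi_i\ge\Phi_{i-1}-\sum_jc_j(\Psi_j-\Psi/q)\ge\Phi_{i-1}-\sqrt{2m\Phi_{i-1}}\ge\Phi_{i-1}-\sqrt{q\Phi_{i-1}}.
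\]
This implies $\sqrt{\Phi_i}\ge\sqrt{\Phi_{i-1}}-\sqrt q$. So if all $r$ epochs are completed, then $\Phi_r>0$, which means that $z_r(h)\le k$ for some $h\in V$.

\emph{The trap property.} Consider $t$ rounds with fewer than $rm$ tastes. Extend the play by tasting in every round until epoch $r$ ends. The previous paragraph gives an $h$ that equals $1$ in at most $k$ tasted rounds. Every hypothesis equals $1$ exactly once in each complete cycle, and each epoch has at most one incomplete cycle among the first $t$ rounds. Hence $h$ equals $1$ in at least $t/q-r$ of these rounds, and at most $k$ of them were tasted.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Note that $\lambda\ge k+1$. Put $m=pq$ and $r=\lfloor(1-p)\lambda/p\rfloor$, so that $(1-2p)\lambda\le rp\le(1-p)\lambda$. A Bernoulli variable of mean $p$ is stochastically dominated by a Poisson variable of mean $-\ln(1-p)\le p/(1-p)$. Hence
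\[
\Pr[\Bin(r,p)\le k]\ge\Pr[\Poi(\lambda)\le k]\ge e^{-\lambda}\frac{\lambda^k}{k!}\ge\frac{e^{-\ell}}{e(k+1)}.
\]
The last step uses Lemma~\ref{lem:Lambda}(2) and, for $k\ge1$, the bound $k!\le e\sqrt k\,(k/e)^k$. Since $(k+1)^2r^2\le\lambda^4/p^2$, the assumption on $n$ lets us apply Lemma~\ref{lem:trap}.

Each block is thus a $(K,q,r+k)$-trap with $K=rpq$. We have $K\ge q\lambda/2$ and $2\sqrt{TK/q}\ge(2-4p)\sqrt{T\lambda}$. As $q\ge1/p$, we also have
\[
2K+r+k+1\le2q\lambda+\lambda/p+\lambda\le4q\lambda\le4p\sqrt{T\lambda}.
\]
Lemma~\ref{lem:reserve} now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:experts-lower}]
We begin with the asymptotic statement. If $k>\ell^2$, then $\Lambda(k,\ell)=(1+o(1))k$. The class $\cU_n$ contains $n$ singletons, and eventually $n-1\ge2\sqrt T$. So \eqref{eq:singletons} gives the claim.

Suppose that $k\le\ell^2$. Fix an integer $P\ge4$, and put $p=1/P$, $J=8P+1$ and $\lambda=\Lambda(k,(1-p)\ell)$. Then $\lambda\ge(1-p)\Lambda(k,\ell)$, $\lambda=O(\ell^2)$ and $\lambda=o(T)$. Let $q$ be the largest multiple of $P$ that is at most $p\sqrt{T/\lambda}$. Eventually $q\ge\frac p2\sqrt{T/\lambda}$, so $(J-1)q\lambda/2\ge2\sqrt{T\lambda}$.

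Take $J$ disjoint groups of $\lfloor n/J\rfloor$ experts. Each group, with the family of all maps into $[q]$, is a block. These blocks are separated if the experts outside a group predict $0$ on its instances. Since $q\le\sqrt T$ and $e^{p\ell}/\lambda^4\to\infty$, eventually
\[
\lfloor n/J\rfloor\ge\frac{\sqrt T\,e^\ell}{2J}\ge3qe^{(1-p)\ell}\lambda^4/p^2.
\]
Lemma~\ref{lem:blocks} gives $\Mis(n,T,k)\ge(2-8p)\sqrt{(1-p)T\Lambda(k,\ell)}$. As $P$ was arbitrary, the asymptotic statement follows.

For the first statement, it suffices to prove the two bounds
\[
\Mis(n,T,k)=\Omega\bigl(\min\{T,n(k+1),\sqrt{T(k+1)}\}\bigr),\qquad
\Mis(n,T,0)=\Omega\bigl(\min\{T,\sqrt{T\ell}\}\bigr)\ \text{ if }\ell\ge C,
\]
for some constant $C$. The first follows from \eqref{eq:singletons} if $T\ge9(k+1)$, and from \eqref{eq:trivial} otherwise.

For the second, the asymptotic statement provides $C\ge2$ such that $\Mis(n,T,0)\ge\sqrt{T\ell}$ whenever $C\le\ell\le T/C$. Suppose that $\ell>T/C$. If $T<2C^2$, use \eqref{eq:trivial}. Otherwise, discard experts one at a time until $T/C-1\le\ell\le T/C$. This is possible because each step lowers $\ell$ by at most $1$. The remaining experts force $\Omega(T)$ mistakes.
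\end{proof}

\section{Learning hypothesis classes}\label{sec:classes}

\subsection{Learning hypothesis classes: upper bounds}
The following theorem yields our bounds in terms of both the dimension and the width.

\begin{theorem}\label{thm:upper}
Suppose that $\cH$ has a $(d,D)$-learner, where $d\ge1$. Let $\tau=T/(d+k)\ge1$ and $0<\delta\le1/2$, and put
\[
\lambda=\Lambda\Bigl(k,\ \frac{d-1}2\ln\tau+7(d+D)\ln\frac1\delta\Bigr).
\]
Then $\Mis(\cH,T,k)\le(2+7\delta)\sqrt{T\lambda}+5\lambda$.
\end{theorem}

We deduce it from Lemma~\ref{lem:master} and the following reduction. Randomness appears only in the analysis.

\begin{lemma}\label{lem:cover}
Suppose that $\cH$ has a $(d,D)$-learner, and let $1\le d\le B\le T$. There are a finite set of deterministic experts and a prior such that every run of $\WAT$ on a $k$-realizable sequence of length $T$ is $(N,k+D,B+k)$-covered, where $N=\binom{k+D}{D}(eT/B)^d$.
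\end{lemma}

\begin{proof}
Let $\Lrn$ be the $(d,D)$-learner. There is one expert for each pair $(S,I)$ with $S\subseteq[T]$, $|S|\le d$, $I\subseteq[k+D]$ and $|I|=D$. It keeps a list $\sigma$ of examples, initially empty, and predicts $\Lrn(\sigma,x_t)$. The list changes in two cases only:
\begin{itemize}
\item If the expert predicts $0$ and $t\in S$, it appends $(x_t,1)$.
\item If the expert is penalized for the $i$-th time and $i\in I$, it appends $(x_t,0)$.
\end{itemize}
Put $\gamma=d/B\le1$, and let $\pi(S,I)$ be proportional to $\gamma^{|S|}$. We have
\[
\sum_{i\le d}\binom Ti\gamma^i\le\Bigl(\frac TB\Bigr)^d\sum_{i\le d}\binom Ti\Bigl(\frac dT\Bigr)^i\le\Bigl(\frac{eT}B\Bigr)^d,
\]
so $\pi(S,I)\ge\gamma^{|S|}/N$.

Fix a run, and a hypothesis $h$ that errs at most $k$ times in it. We define $Q$ by building an expert while replaying this run. Call round $t$ a \emph{miss} if the expert predicts $0$ and $h(x_t)=1$. At each miss, put $t$ into $S$ with probability $\gamma$, using a fresh coin. At the $i$-th penalty, put $i$ into $I$ if and only if $h(x_t)=0$. Update $\sigma$ accordingly.

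The list $\sigma$ is always consistent with $h$. When $\Lrn$ is run on $\sigma$, it errs on every example. Therefore $|S|\le d$ and $|I|\le D$. A penalty whose index is not in $I$ occurs in a round where $h$ errs. So the number $\nu$ of penalties is at most $k+|I|\le k+D$. Add the indices $\nu+1,\dots,\nu+D-|I|$ to $I$. They lie in $[k+D]$ and do not affect the expert's behaviour. We have obtained a valid pair $(S,I)$, and we let $Q$ be its law.

The set $S$ determines the whole replay, and each of its elements requires a successful coin. Hence $Q(S,I)\le\gamma^{|S|}\le N\pi(S,I)$. The expected number of misses is $\E|S|/\gamma\le B$. Finally, a round in which $y_t=1$ and the expert predicts $0$ is either a miss or an error of $h$. The expected number of such rounds is thus at most $B+k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $s=\sqrt{T\lambda}$, and note that $\lambda\ge k+d$. If $\lambda>T/4$, then $2s>T$ and there is nothing to prove. So assume $\lambda\le T/4$, which gives $\lambda\le s/2$ and $s\le T/2$.

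Apply Lemma~\ref{lem:cover} with $B=\max\{d,\delta s\}$. Every run is then $(N,k+D,E)$-covered with
\[
N=\binom{k+D}{D}\Bigl(\frac{eT}{\delta s}\Bigr)^d,\qquad E=\delta s+\lambda\le s.
\]
Let $M=6s$. Since $T/s\le\sqrt\tau$ and $7e^d\delta^{-d-1}\le\delta^{-7d}$,
\[
1+\frac{NM}{\delta T}=1+6\binom{k+D}{D}e^d\delta^{-d-1}\Bigl(\frac Ts\Bigr)^{d-1}\le\binom{k+D}{D}\tau^{(d-1)/2}\delta^{-7d}=:e^{\ell'}.
\]
By Lemma~\ref{lem:Lambda}(4), $\lambda':=\Lambda(k+D,\ell')\le(1-\delta)^{-2}\lambda\le4\lambda$. Thus $\sqrt{T\lambda'}+\lambda'+E+1\le2s+2s+s+s=M$. Lemma~\ref{lem:master} bounds the number of mistakes by
\[
\frac{2+\delta}{1-\delta}\,s+4\lambda+\delta s+\lambda\le(2+7\delta)s+5\lambda.\qedhere
\]
\end{proof}

In dimension one, a direct argument gives the exact constant.

\begin{lemma}\label{lem:one}
If $\LD(\cH)\le1$, then $\Mis(\cH,T,k)\le2\sqrt{T(k+1)}+3k+2$.
\end{lemma}

\begin{proof}
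Call an instance \emph{sparse} if at most one hypothesis labels it $1$, and \emph{dense} otherwise. At most one hypothesis labels a dense instance $0$, since otherwise $\LD(\cH)\ge2$. In either case, the exceptional hypothesis, if it exists, \emph{owns} the instance. Let $b=\lceil\sqrt{T(k+1)}\rceil$, and let $h^\star$ err at most $k$ times.

The learner passes on sparse instances that have no owner. On the sparse instances owned by a given $h$, it passes the first $b$ times, then tastes until it has made $k+1$ false positives on them, and passes afterwards. It tastes dense instances. If it makes $2k+1$ false positives on dense instances, then $h^\star$ owns a majority of these. This identifies $h^\star$, and the learner follows $h^\star$ from then on.

Before that point, there are at most $2k+1$ false positives on dense instances and at most $(k+1)T/b$ on sparse ones. There are at most $b$ false negatives on sparse instances owned by $h^\star$. Every other mistake occurs in a round where $h^\star$ errs. The total is at most $(k+1)T/b+b+3k+1$.
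\end{proof}

\subsection{Learning hypothesis classes: a universal lower bound}

\begin{lemma}\label{lem:universal}
Every hard class satisfies $\Mis(\cH,T,k)\ge2\sqrt{T(k+1)}-3(k+1)$.
\end{lemma}

\begin{proof}
Since $D_1(\cH)=\infty$, there are arbitrarily long sequences of instances $x_i$ and hypotheses $h_i$ with $h_i(x_i)=1$ and $h_i(x_j)=0$ for $j<i$. Colour each pair $i<j$ by $h_i(x_j)$. On a set of indices that is homogeneous in colour $1$, the $h_i$ are distinct thresholds. By binary search, $2^m$ distinct thresholds shatter a perfect tree of depth $m$. As $\LD(\cH)<\infty$, such sets have bounded size. Ramsey's theorem therefore gives arbitrarily large sets that are homogeneous in colour $0$. So $\cH$ contains $J$ singletons for every $J$, and \eqref{eq:singletons} applies.
\end{proof}

\subsection{Lower bounds for specific classes}

\begin{theorem}\label{thm:hyperplanes}
Let $d\ge2$ and $\tau=T/(d+k)\ge16$. Put $u=\ln\tau$, $\ell_0=(d-1)u/2$ and $\lambda_0=\Lambda(k,\ell_0)$. Then
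\[
\Mis(\cA_d,T,k)\ge\bigl(2-O(\ln u/u)\bigr)\sqrt{T\lambda_0}.
\]
\end{theorem}

We first compute the parameters of $\cA_d$ and find blocks in it.

\begin{lemma}\label{lem:dimension}
For $d\ge1$, we have $\LD(\cA_d)=d$ and $\w(\cA_d)=d+1$. For every power of two $q\ge2$, the class $\cA_d$ contains infinitely many separated $(q^d,q)$-blocks.
\end{lemma}

\begin{proof}
Consider the full-information learner that predicts $1$ exactly on the affine hull of the earlier positive instances. It makes no false positives. Each false negative raises the dimension of the hull, which starts at $-1$ and never exceeds $d-1$. By Theorem~\ref{thm:known}, $\LD(\cA_d)\le d$ and $\w(\cA_d)\le d+1$.

Conversely, fix affinely independent $z_1,\dots,z_d\in\F^{d-1}$ and distinct $c_0,c_1,\ldots\in\F$. Take a tree of width $d$ and any depth. Label an internal vertex by $(z_{j+1},c_i)$ if it has depth $i$ and is reached using $j$ right edges. For each $z_j$, a branch forbids finitely many values of the affine function at $z_j$, and prescribes at most one other value. The values at $z_1,\dots,z_d$ can be chosen freely, so the tree is shattered. Thus $\w(\cA_d)\ge d+1$, and taking depth $d$ gives $\LD(\cA_d)\ge d$.

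The subfield $\F_q$ has infinitely many additive cosets in $\F$. For a coset $C$, let $V_C=\{h_{a,b}:a\in\F_q^{d-1},\ b\in C\}$. For $z\in\F_q^{d-1}$, define $f_z\colon V_C\to C$ by $f_z(h_{a,b})=\langle a,z\rangle+b$, and use the instances $(z,y)$ with $y\in C$. Two distinct affine functions agree on at most a $1/q$ fraction of these $z$. Identifying $C$ with $[q]$, we obtain a $(q^d,q)$-block. Distinct cosets are disjoint, so the blocks are separated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyperplanes}]
We may assume that $\tau$ exceeds a large universal constant, since otherwise the claim is trivial. If $k\ge u^2\ell_0$, then $\sqrt{\lambda_0}\le(1+1/u)\sqrt k$. In this case Lemma~\ref{lem:universal} gives the lower bound $(2-3/\sqrt\tau)\sqrt{Tk}$, which suffices.

Suppose that $k<u^2\ell_0$. From $\lambda_0\le2(k+\ell_0)$ we get both
\[
\lambda_0\le2du^3\qquad\text{and}\qquad\lambda_0\le(k+d)u=Tu/\tau.
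\]
Let $p$ and $q$ be the integer powers of two with
\[
\frac1{2u}<p\le\frac1u,\qquad\frac{\sqrt\tau}{2u^2}<q\le\frac{\sqrt\tau}{u^2}.
\]
For large $\tau$, we have $p\le1/4$, the product $pq$ is a positive integer, and $q\le\frac1{2u}\sqrt{\tau/u}\le p\sqrt{T/\lambda_0}$. Define
\[
\ell=(d-1)\ln q-\ln(3\lambda_0^4/p^2).
\]
Then $\ell_0\ge\ell\ge\ell_0-O(d\ln u)=(1-O(\ln u/u))\ell_0$, and in particular $\ell\ge1$. By Lemma~\ref{lem:Lambda}(3), $\lambda=\Lambda(k,\ell)$ lies between $(\ell/\ell_0)\lambda_0$ and $\lambda_0$. Moreover, $q^d=3qe^\ell\lambda_0^4/p^2\ge3qe^\ell\lambda^4/p^2$. By Lemma~\ref{lem:dimension}, we can apply Lemma~\ref{lem:blocks} with arbitrarily large $J$. This gives
\[
\Mis(\cA_d,T,k)\ge(2-8p)\sqrt{T\lambda}\ge\bigl(2-O(\ln u/u)\bigr)\sqrt{T\lambda_0}.\qedhere
\]
\end{proof}

For randomized learners, $D_w(\cH)$ contributes only additively to the mistake bound. The next example shows that for deterministic learners it must appear under the square root, as it does in Theorem~\ref{thm:width}.

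\begin{proposition}\label{prop:cubes}
For $D\geq 1$, let $\cC_D$ consist of the Boolean functions on $\mathbb N\times[D]$ whose support lies in a single row $\{i\}\times[D]$. Then $\w(\cC_D)=2$, $D_2(\cC_D)\le D\le\LD(\cC_D)$, and $\Mis(\cC_D,T)\ge D\lfloor\sqrt{T/D}\rfloor$.
\end{proposition}

\begin{proof}
The class contains arbitrarily many singletons and realizes every labelling of a row. So $D_1(\cC_D)=\infty$ and $\LD(\cC_D)\ge D$. In a shattered tree of width $2$, follow the branch that goes right at the root and then always left. Its instances are distinct and lie in one row, so $D_2(\cC_D)\le D$.

Let $R=\lfloor\sqrt{T/D}\rfloor$, and assume $R\geq1$. Present every point of $R$ rows $R$ times, answering $0$ to all tastes. Choose a row with the fewest tasted points, say $j$, and let the target be the indicator of its untasted points. The learner makes at least $Rj$ false positives and $R(D-j)$ false negatives.
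\end{proof}

\subsection{Sharp mistake bounds}\label{sec:main-proofs}

\begin{proof}[Proof of Theorems~\ref{thm:realizable} and~\ref{thm:agnostic}]
It suffices to prove Theorem~\ref{thm:agnostic}. Since $\LD(\cA_d)=d$, we need upper bounds for all classes of dimension at most $d$, and lower bounds for $\cA_d$.

The lower bound in the first item is Theorem~\ref{thm:hyperplanes}, whose notation we keep. For the upper bound, apply Theorem~\ref{thm:upper} with $D=d$ and $\delta=1/u$. The second argument of $\Lambda$ is then $\ell_0+14d\ln u\le(1+56\ln u/u)\ell_0$. Hence $\lambda\le(1+56\ln u/u)\lambda_0$. Since $\lambda_0\le Tu/\tau$, the additive term $5\lambda$ is $O(\sqrt{u/\tau})\sqrt{T\lambda_0}$, which is within the stated error.

The second item follows from Lemmas~\ref{lem:one} and~\ref{lem:universal}.

For the third item, note that $(d-1)\ln(T/d)$ and $(d-1)\ln\tau$ differ by $(d-1)\ln(1+k/d)\le k$. For $\tau$ above a universal constant, the claim therefore follows from the first two items and Lemma~\ref{lem:Lambda}(1). For smaller $\tau$, both sides are $\Theta(T)$, by \eqref{eq:trivial}.
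\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Put $d=w-1$. By Theorem~\ref{thm:known}, $\cH$ has a $(d,D)$-learner. Also $D\ge1$, so $d=O(D+(w-2)\ln T)$. The upper bound in the first item is trivial if $T<d+k$. Otherwise it is Theorem~\ref{thm:upper} with $\delta=1/2$. The lower bound is Lemma~\ref{lem:universal}.

For the other items, take $\delta=1/\ln T$ in Theorem~\ref{thm:upper}. The second argument of $\Lambda$ is at most $\frac{w-2}2\ln T+7(d+D)\ln\ln T$. For $k=0$ and $w\ge3$, this gives
\[
\Mis(\cH,T)\le\sqrt{2(w-2)T\ln T}+O_{\cH}\Bigl(\sqrt{T/\ln T}\,\ln\ln T\Bigr).
\]
By Theorem~\ref{thm:realizable} and Lemma~\ref{lem:dimension}, $\cA_{w-1}$ has width $w$ and attains this bound up to $o(\sqrt T)$. Under the assumptions of the third item, $\lambda=(1+o(1))k=o(T)$ by Lemma~\ref{lem:Lambda}(1). The upper bound is then $(2+o(1))\sqrt{kT}$, and Lemma~\ref{lem:universal} matches it.
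\end{proof}

\subsection{Intermediate rates}\label{sec:landscape}
We prove Theorem~\ref{thm:landscape} by joining set systems of all sizes. Each system must be difficult at its own horizon. It must also be easy at much shorter horizons, or else the large systems would raise the rate. The first and third properties below ensure these two requirements.

\begin{lemma}\label{lem:system}
Let $m$ be sufficiently large, and let $s\ge3$ be an integer with $2^s\le m^{1/10}$. There is a family $\cS$ of $s$-element subsets of $[m]$ such that:
\begin{enumerate}
\item Every subset of $[m]$ of size at least $m/2$ contains a member of $\cS$.
\item Any two members of $\cS$ share at most one point.
\item For $j\le m^{1/4}$, any $j$ members of $\cS$ cover at least $(s-2)j$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $n=2^{s+3}m$ independent uniform tuples from $[m]^s$. A fixed set of size at least $m/2$ contains at least $8m$ of them in expectation. By Chernoff's bound and a union bound, every such set contains at least $4m$ tuples, except with probability $2^me^{-m}$.

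The expected number of tuples with a repeated entry is at most $ns^2/m$. The expected number of pairs of tuples sharing two distinct points is at most $n^2s^4/m^2$. Both are $o(m)$. So with probability $1-o(1)$, there are fewer than $m$ such tuples and pairs in total.

If $j$ given tuples cover fewer than $(s-2)j$ points, then at least $2j$ of their $js$ entries repeat an earlier entry. This has probability at most $2^{js}(js/m)^{2j}$. So the third property fails with probability at most
\[
\sum_{1\le j\le m^{1/4}}\Bigl(\frac{n2^sj^2s^2}{m^2}\Bigr)^j\le\sum_{j\ge1}\bigl(8s^2m^{-3/10}\bigr)^j=o(1).
\]
Fix an outcome with none of these failures. Delete the tuples with a repeated entry, and one tuple from each pair sharing two points. The remaining tuples, viewed as sets, have all three properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
Constants in this proof may depend on $g$. Let $s(m)=3+\lfloor c\,g(m)\rfloor$. Choose $c>0$ small and $m_0$ large, so that Lemma~\ref{lem:system} applies with $s=s(m)$ for all $m\ge m_0$. Place the resulting families $\cS_m$ on disjoint ground sets, and let $\cH$ consist of the indicators of all their members. Two distinct positive instances identify the target, so $\LD(\cH)\le2$. It suffices to consider large $T$.

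\emph{Lower bound.} Let $m=\lfloor\sqrt{Tg(T)}\rfloor$. Then $m_0\le m\le T\le m^4$, so $s(m)=\Omega(g(T))$. Present each point of the ground set of $\cS_m$ exactly $\lfloor T/m\rfloor$ times, answering $0$ to all tastes. If the learner tastes at least $m/2$ times, choose a target from another family. Otherwise, the untasted points contain a member of $\cS_m$, and choosing it gives $s(m)\lfloor T/m\rfloor$ false negatives. Either way, there are $\Omega(\sqrt{Tg(T)})$ mistakes.

\emph{Upper bound.} Let $b=\lceil\sqrt{T/g(T)}\rceil$. A set is \emph{alive} if no false positive has been made on any of its points. The learner tastes $x$ if and only if one of the following holds:
\begin{enumerate}
\item[(a)] It has passed on $x$ at least $b$ times, and has made no false positive on $x$.
\item[(b)] For some $m\ge T^4$, the point $x$ lies in an alive set $A\in\cS_m$, and the learner has passed on points of $A$ at least $3b$ times in total.
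\end{enumerate}
By (a), each point of an alive set has been passed at most $b$ times. The target is always alive. If it belongs to $\cS_m$ with $m<T^4$, there are at most $s(T^4)\,b=O(g(T)\,b)$ false negatives. Otherwise there are at most $3b$, by (b).

The false positives caused by (a) occur at distinct points, each of which was passed $b$ times. So there are at most $T/b$ of them.

For each false positive caused by (b), record one set $A$ that triggered it. This set then stops being alive, so the recorded sets are distinct. At most $T\le m^{1/4}$ of them come from any one $\cS_m$. By the third property of Lemma~\ref{lem:system} and Hall's theorem, the recorded sets have pairwise disjoint subsets $A'\subseteq A$ with $|A'|=|A|-2$. When $A$ was recorded, the points of $A'$ had been passed at least $3b-2b=b$ times in total. So at most $T/b$ sets are recorded.

Altogether, the learner makes $O(g(T)\,b+T/b)=O(\sqrt{Tg(T)})$ mistakes.
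\end{proof}

\section{Prediction without prior knowledge}\label{sec:prior}
Our leading constants are for a known horizon. If $T$ is unknown, the learner can restart on intervals of lengths $1,2,4,\dots$, each of which is again $k$-realizable. Up to constants, our square-root upper bounds have the form $\sqrt{T\phi(T)}$, where $\phi\ge1$ and $\phi(T/2^i)\le\phi(T)+i$. The sum over the intervals is then dominated by its last term, so these bounds lose only a constant factor.

Knowledge of $k$, in contrast, is necessary.

\begin{proposition}\label{prop:unknown}
Let $|\cH|\ge2$, and fix $T$ and a deterministic learner. There is an $a\ge0$ such that the learner makes $a$ mistakes on some realizable sequence of length $T$, and $T$ mistakes on some $a$-realizable sequence of length $T$.
\end{proposition}

\begin{proof}
Choose $x$ and $h_0,h_1\in\cH$ with $h_0(x)=0$ and $h_1(x)=1$. Present $x$ in every round, answer $0$ to every taste, and let $a$ be the number of tastes. Labelling the passed rounds $0$ gives a sequence realized by $h_0$, with $a$ mistakes. Labelling them $1$ gives a sequence on which $h_1$ errs $a$ times and the learner always errs.
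\end{proof}

So no single learner achieves $O_{\cH}(\sqrt{T(k+\log T)})$ for all $k$ at once. It would have $a=O_{\cH}(\sqrt{T\log T})$, and hence $T=O_{\cH}(T^{3/4}\log^{1/4}T)$. Section~6 of the arXiv version of \cite{CM} states that \eqref{eq:CM} holds without knowledge of $k$, and Proposition~\ref{prop:unknown} shows that this cannot hold as stated. The doubling rule there raises its guess for $k$ only when all experts have exceeded it, which never happens on the sequence above. The results of \cite{CM} for known $k$ are unaffected.

\section{Future work}

\paragraph{The rate of a given class.}
For a class of finite effective width at least $3$, the realizable mistake bound lies between $\sqrt T$ and $\sqrt{T\log T}$, up to constants depending on the class. Theorem~\ref{thm:landscape} shows that neither the width nor the Littlestone dimension determines where. We do not know a simple combinatorial parameter that does.

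\paragraph{Unknown horizon.}
What is the best leading constant for a single learner that must work for all $T$?

\paragraph{Real hyperplanes.}
Our lower bound uses the finite subfields of $\F$. Do hyperplanes in $\mathbb R^d$ also attain the bound of Theorem~\ref{thm:realizable}?

\end{document}
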